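\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mbf}{\mathbf}
\newcommand{\mbb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\CN}{\mathcal N_{\mathbb C}}
\newcommand{\Cl}{\underline{C}}
\begin{document}
\onecolumn
\title{Multiuser Diversity Without Feedback: An Asymptotic Single-Letter Sum-Capacity Formula for MIMO Gauss-Markov Broadcast Channels with Long Memory and Generic Doppler Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
When a single receiver knows the fading, the memory of a Gauss-Markov Rayleigh channel does not affect its capacity. We show that on a broadcast channel, memory can replace channel state information (CSI) at the sender. We consider $L$ independent multiple-input multiple-output (MIMO) Rayleigh fading links with the same, arbitrary, spatial covariance. Each gain is a sum of $m$ Doppler-shifted first-order Gauss-Markov paths with memory factor $\alpha$. Each receiver knows its own gains. The sender knows only their law, which includes the Doppler shifts, and there is no feedback. For almost all Doppler shifts, at any fixed signal-to-noise ratio and with $\alpha\to1$ taken first, we give a single-letter formula for the sum capacity whose additive error vanishes as $L$ and $m$ grow. In this regime, the gap to the dirty-paper sum capacity with perfect CSI tends to zero if and only if $m/\ln L\to\infty$. For one transmit antenna, we also find the many-user limit for every fixed $m$. Finally, for every $L\geq2$, $m\geq2$, $0<\alpha<1$ and almost all Doppler shifts, the sum capacity strictly exceeds the single-user capacity.
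\end{abstract}

\section{Introduction}
A base station in a modern wireless network serves many mobile devices whose channels vary over time. Gauss-Markov processes are a standard description of this variation. The receivers can usually estimate their channels, but reporting the estimates to the sender is costly. It is therefore important to know what can be achieved with channel state information at the receivers only (CSIR).

Ezzine, Wiese, Deppe and Boche \cite{source} studied the single-user multiple-input multiple-output (MIMO) channel with first-order Gauss-Markov Rayleigh fading and CSIR. They proved that for any spatial covariance, the capacity is that of independent and identically distributed (i.i.d.) fading, whatever the memory factor. They proposed higher-order Gauss-Markov models as the next case to study. For one user, any ergodic fading with the same marginal law leads to the same formula. We show that with several users, the order of the model governs the sum capacity.

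Consider $L$ independently fading users and $N_T$ transmit antennas. If the sender knows the gains and the fading is spatially white, the sum capacity grows like $N_T\log\ln L$ at a fixed signal-to-noise ratio (SNR) \cite{vtl,sharif}. The effect of transmit correlation was determined in \cite{naffouri}. This growth is called multiuser diversity \cite{knopp}. It is obtained by serving the users whose channels are currently the strongest, and it survives with limited feedback \cite{sharif,sanayei}. If the sender knows nothing about the gains and the users are statistically identical, the sum capacity falls to the single-user capacity \cite[Chs.~6 and 10]{book}. For i.i.d. scalar fading with unequal laws, the two-user capacity region is known within a constant gap \cite{tseyates}.

The closest earlier work is on blind interference alignment. Jafar \cite{jafar} discovered that differences between the temporal correlations of the users can be exploited without knowing the gains. Wang, Gou and Jafar \cite{wgj} obtained $N_TL/(N_T+L-1)$ degrees of freedom with reconfigurable receive antennas. Staggered and unequal coherence intervals were studied further in \cite{zhou,fadel}. These results concern the pre-log factor at high SNR, which cannot exceed one for a single transmit antenna. We are not aware of an earlier result that obtains the multiuser diversity gain at a fixed SNR from the fading statistics alone.

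Our main contribution is such a result, with a matching converse. All users have the same Rayleigh marginal law. Each gain is the sum of $m$ first-order Gauss-Markov paths with memory factor $\alpha$, and the paths have generic Doppler shifts known to the sender. For spatially white fading at SNR $\rho$, we show that if first $\alpha\to1$ and then $L,m\to\infty$, the sum capacity is
\[
N_T\log\Big(1+\frac{\rho}{N_T}\,m\,\gamma\Big(\frac{\ln L}{m}\Big)\Big)+o(1).
\]
Here $\gamma$ is an explicit function with $\gamma(\tau)\sim\tau$ as $\tau\to0$ and $\gamma(\infty)=\pi/4$. With perfect knowledge of the gains at the sender, the same formula holds with $\ln L$ in place of $m\gamma(\ln L/m)$. Hence, when $m/\ln L\to\infty$, a sender who never learns anything about the realized gains loses only $o(1)$ bits. We prove the corresponding formula for every spatial covariance.

The mechanism can be seen with two users and three slots, which carry the packets $x_1$, $x_2$ and $x_1+x_2$. Suppose that the gain of user 1 is the same in the second and third slots, and that of user 2 is the same in the first and third. Each user then sees two gains and recovers its packet if \emph{either} of them is strong. The sender need not know which one it is. With $L$ users, each can be offered the best of $N$ gains at efficiency $L/(L+N-1)$, which is close to one when $N\ll L$.

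This slot pattern is the one of \cite{jafar,wgj}. We apply it to decoded packets, as is done in private information retrieval \cite{sunjafar}, so that noise does not accumulate. Coding for unknown side information also appears in blind index coding \cite{kao}. The use of generic phases and the matching of distant time instants are related to \cite{grokop,nazer}, where the senders know the gains. Our converse uses Sato's cooperation argument \cite{sato} with a coupling in which all users share their path amplitudes.

\quad\textit{Paper Outline:} Section \ref{sec:model} contains the model, the definitions and the results. Theorem \ref{thm:main} is proved in Section \ref{sec:main}, and Theorems \ref{thm:simo} and \ref{thm:fixed} in Section \ref{sec:other}. The two auxiliary results on which these proofs rest are established in Section \ref{sec:aux}. Section \ref{sec:concl} concludes the paper. Three routine lemmas are placed in the Appendix.

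\quad\textit{Notation:} The logarithm $\log$ has base 2, $\ln$ is the natural logarithm, $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$. We write $\iota=\sqrt{-1}$ and $\mbb T=\mbb R/2\pi\mbb Z$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. $\mbf A\preceq\mbf B$ means that $\mbf B-\mbf A$ is positive semi-definite. $\mc Q_P$ is the set of positive semi-definite $N_T\times N_T$ matrices of trace at most $P$. All complex Gaussian laws $\CN$ are circularly symmetric. Finally, $I_0(x)=\frac1{2\pi}\int_0^{2\pi}e^{x\cos\phi}d\phi$.

\section{Channel Model, Definitions and Results}\label{sec:model}
\subsection{Channel Model}
A sender with $N_T$ antennas serves $L$ receivers with $N_R$ antennas each. At time $i$, it sends $\bs t_i\in\mbb C^{N_T}$, and receiver $k$ observes
\begin{equation}
\bs z_{k,i}=\mbf G_{k,i}\bs t_i+\bs\xi_{k,i},
\end{equation}
where the $\bs\xi_{k,i}\sim\CN(\bs0,\sigma^2\mbf I)$ are i.i.d. The gains follow the Gauss-Markov model of order $m$,
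\begin{equation}\label{gain}
\mbf G_{k,i}=\frac1{\sqrt m}\sum_{l=1}^m e^{\iota\omega_{k,l}i}\mbf A_{k,l,i},\qquad
\mbf A_{k,l,i}=\sqrt\alpha\,\mbf A_{k,l,i-1}+\sqrt{1-\alpha}\,\mbf W_{k,l,i},
\end{equation}
with memory factor $0\le\alpha<1$. The matrices $\mbf A_{k,l,1}$ and $\mbf W_{k,l,i}$, $i\geq2$, are i.i.d., and their vectorizations have the law $\CN(\bs0,\mbf K)$. The covariance $\mbf K\neq\mbf0$ is arbitrary and may be singular. Thus ``order $m$'' refers to the $m$ components of the Markov state. For $m=1$, each link is the channel of \cite{source}, up to a known rotation.

The Doppler shifts $\bs\omega=(\omega_{k,l})\in\mbb R^{L\times m}$ are fixed parameters. We call $\bs\omega$ \emph{generic} if its entries and $2\pi$ are linearly independent over the rationals. Lebesgue-almost every $\bs\omega$ is generic.

Gains, noise and messages are mutually independent. All terminals know the parameters of the model. Receiver $k$ knows its own gains. The sender does not observe any gain and receives no feedback. Throughout, $N_T$, $N_R$, $\mbf K$, $\sigma^2$ and the power $P>0$ are fixed, and $\rho=P/\sigma^2$.

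\subsection{Properties of the Random Gain Sequences}
Let $d=\mathrm{rank}\,\mbf K$. Fix a linear map $\mbf F:\mbb C^d\to\mbb C^{N_R\times N_T}$ which takes the law $\CN(\bs0,\mbf I_d)$ to the law of $\mbf A_{k,l,i}$. For $\bs a=(\bs a_1,\dots,\bs a_m)\in(\mbb C^d)^m$ and $\bs\phi\in\mbb T^m$, put
\[
\bs v(\bs a,\bs\phi)=\frac1{\sqrt m}\sum_{l=1}^me^{\iota\phi_l}\bs a_l,\qquad \mbf G(\bs a,\bs\phi)=\mbf F(\bs v(\bs a,\bs\phi)).
\]
We call a random $\bs a$ \emph{standard} if the $\bs a_l$ are i.i.d. $\CN(\bs0,\mbf I_d)$.

\begin{lemma}\label{lem:gain}
\begin{enumerate}
\item The gain sequence of user $k$ is stationary, Gaussian and mixing. The covariance between its vectorized gains at lag $\Delta$ is $r_k(\Delta)\mbf K$, where
\begin{equation}\label{corr}
r_k(\Delta)=\alpha^{|\Delta|/2}\,\frac1m\sum_{l=1}^me^{\iota\omega_{k,l}\Delta},\qquad r_k(0)=1.
\end{equation}
\item The $L$ gain sequences can be coupled, each keeping its own law, so that at every time $i$ the tuple $(\mbf G_{k,i})_k$ has the form $(\mbf G(\bs a,\bs\Phi_k))_k$. Here $\bs a,\bs\Phi_1,\dots,\bs\Phi_L$ are independent, $\bs a$ is standard, and the $\bs\Phi_k$ are uniform on $\mbb T^m$.
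\end{enumerate}
\end{lemma}
\begin{proof}
Formula \eqref{corr} follows from \eqref{gain}, and a stationary Gaussian sequence whose correlations tend to zero is mixing. For the second part, replace $\mbf A_{k,l,i}$ by $e^{\iota\Theta_{k,l}}\mbf A_{1,l,i}$ with independent uniform phases $\Theta_{k,l}$. By circular symmetry, this preserves the law of each user's sequence. For fixed $i$, the phases $\Theta_{k,l}+\omega_{k,l}i$ are independent and uniform.
\end{proof}
In the actual channel, the gains at any one instant are i.i.d. across the users, and their law does not depend on $m$, $\alpha$ or $\bs\omega$. We denote by $\mbf G,\mbf G_1,\mbf G_2,\dots$ independent matrices with the law of one gain.

\subsection{Achievable Rates and Sum Capacity}
\begin{definition}
A code of length $n$ maps independent uniformly distributed messages $M_k\in\mc M_k$, $k=1,\dots,L$, to a codeword $\bs t^n$ with $\sum_{i=1}^n\|\bs t_i\|^2\le nP$. Receiver $k$ forms an estimate $\hat M_k$ from its outputs and its gains.
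\end{definition}
\begin{definition}
A tuple $(R_1,\dots,R_L)$ is achievable if there is a sequence of codes with $\liminf_n\frac1n\log|\mc M_k|\ge R_k$ and $\mbb P[\hat M_k\ne M_k]\to0$ for all $k$. The sum capacity $C=C(L,m,\alpha,\bs\omega)$ is the supremum of $\sum_kR_k$ over the achievable tuples. We write
\[
\Cl=\Cl(L,m,\bs\omega)=\liminf_{\alpha\to1}C(L,m,\alpha,\bs\omega).
\]
\end{definition}
We compare $C$ with two benchmarks. The first is the single-user capacity of \cite{source},
\begin{equation}\label{c0}
C_0=\max_{\mbf Q\in\mc Q_P}\E\log\det\big(\mbf I+\sigma^{-2}\mbf G\mbf Q\mbf G^H\big).
\end{equation}
The second is the dirty-paper sum capacity when every terminal knows all gains and the power is adapted over time \cite{vjg,vt,book},
\begin{equation}\label{cfull}
C_{\rm full}(L)=\sup\,\E\log\det\Big(\mbf I+\sigma^{-2}\sum_{k=1}^L\mbf G_k^H\mbf Q_k\mbf G_k\Big).
\end{equation}
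The supremum is over positive semi-definite functions $\mbf Q_k$ of $(\mbf G_1,\dots,\mbf G_L)$ with $\E\sum_k\tr\,\mbf Q_k\le P$.

\subsection{Main Results}
The spatial covariance enters the formula through
\begin{equation}\label{psi}
\Psi(s)=\max_{\mbf M\in\mc K}\log\det(\mbf I+\rho s\mbf M),\qquad
\mc K=\mathrm{conv}\big\{\mbf F(\bs c)^H\bs u\bs u^H\mbf F(\bs c):\ \|\bs c\|\le1,\ \|\bs u\|=1\big\}.
\end{equation}
For $\mbf K=\mbf I$, we have $\Psi(s)=N_T\log(1+\rho s/N_T)$. The order of the model enters through
\begin{equation}\label{gamma}
\gamma(\tau)=\Big(\inf_{\theta>0}\frac{\tau+\Lambda(\theta)}{2\theta}\Big)^2,\qquad
\Lambda(\theta)=\E\ln I_0(2\theta|a|),\quad a\sim\CN(0,1).
\end{equation}
We set
\[
\tau=\frac{\ln L}{m},\qquad s^\star=m\gamma(\tau).
\]

\begin{theorem}\label{thm:main}
Let $\min\{L,m\}\to\infty$, with no condition on the relative growth of $L$ and $m$. Then, with $o(1)$ terms that depend neither on $\alpha$ nor on $\bs\omega$,
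\begin{align}
\Cl(L,m,\bs\omega)&\ge\Psi(s^\star)-o(1)&&\text{for all generic }\bs\omega,\label{direct}\\
C(L,m,\alpha,\bs\omega)&\le\Psi(s^\star)+o(1)&&\text{for all }\bs\omega\text{ and all }0\le\alpha<1,\label{converse}\\
C_{\rm full}(L)&=\Psi(\ln L)+o(1).\label{bench}
\end{align}
\end{theorem}

\begin{corollary}\label{cor}
Let $r=\mathrm{rank}\,\E[\mbf G^H\mbf G]$. For generic Doppler shifts and $\min\{L,m\}\to\infty$,
\[
C_{\rm full}(L)-\Cl(L,m,\bs\omega)=r\log\frac{\tau}{\gamma(\tau)}+o(1).
\]
For $L\to\infty$ and any $m=m(L)$, this gap tends to zero if and only if $m/\ln L\to\infty$.
\end{corollary}

With one transmit antenna, the order need not grow.

\begin{theorem}\label{thm:simo}
Let $N_T=1$, fix $m\ge1$, and for a standard $\bs a$ define
\[
C_m^\star=\E\log\Big(1+\rho\max_{\bs\phi\in\mbb T^m}\|\mbf G(\bs a,\bs\phi)\|^2\Big).
\]
Then $C\le C_m^\star$ for all $L$, $\alpha$ and $\bs\omega$. Moreover, $\Cl(L,m,\bs\omega)\to C_m^\star$ as $L\to\infty$, uniformly over generic $\bs\omega$.
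\end{theorem}
For scalar gains of unit variance, $C_m^\star=\E\log\big(1+\frac\rho m(\sum_l|a_l|)^2\big)$. This is the capacity of a link whose $m$ paths always add in phase. The last theorem involves no limit.

\begin{theorem}\label{thm:fixed}
\begin{enumerate}
\item If $m=1$ or $\alpha=0$, then $C=C_0$. If $L\ge2$, $m\ge2$, $0<\alpha<1$ and $\bs\omega$ is generic, then $C>C_0$.
\item For all parameters, $C\le\Psi\big(d\min\{m,\,9/(1-\alpha)\}\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the direct parts of Theorems \ref{thm:main} and \ref{thm:simo}, the limit $\alpha\to1$ is taken before $L\to\infty$. Our codes need the path amplitudes to stay nearly constant for a time that is at least exponential in $L$ and depends on $\bs\omega$. They are not meant as practical schemes. By the second part of Theorem \ref{thm:fixed}, no scheme has an unbounded sum rate unless both $m$ and $1/(1-\alpha)$ are unbounded.
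\end{remark}

\subsection{Auxiliary Results}
The direct proofs convert a code that works for a few favorable gains into a code for the broadcast channel.

\begin{definition}
A packet scheme with $B$ epochs and rates $R_1,\dots,R_J\geq0$ consists, for every $\nu\geq1$, of a random code with the following form. It maps packets $x_j\in\mbb Z/\lceil2^{B\nu R_j}\rceil\mbb Z$, $j=1,\dots,J$, to an input word of energy at most $B\nu P$, made of $B$ segments of length $\nu$.

A tuple $(\mbf g_1,\dots,\mbf g_B)$ is good for stream $j$ if a receiver that knows the code and has the known constant gain $\mbf g_b$ in segment $b$ can decode $x_j$ reliably. This means that its error probability, averaged over the code, tends to zero as $\nu\to\infty$, uniformly in the packets.
\end{definition}

\begin{lemma}\label{lem:deliver}
Take a packet scheme, and let $\mc G_j$ be a Borel set of tuples that are good for stream $j$. Let $N\ge2$, and fix phase vectors $\bs\phi_q^b\in\mbb T^m$ for $q=0,\dots,N-1$ and $b=1,\dots,B$. For independent standard $\bs a^1,\dots,\bs a^B$, let
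\[
p_j=\mbb P\Big[\big(\mbf G(\bs a^b,\bs\phi_q^b)\big)_{b=1}^B\in\mc G_j\ \text{for at least one }q\Big].
\]
Then, for every generic $\bs\omega$,
\[
\Cl(L,m,\bs\omega)\ge\frac{L}{L+N-1}\sum_{j=1}^Jp_jR_j .
\]
\end{lemma}

All converses follow from the next lemma.

\begin{lemma}\label{lem:sato}
Consider any coupling of the $L$ gain sequences in which each keeps its own law.
\begin{enumerate}
\item If $\mbf G_{k,i}^H\mbf G_{k,i}\preceq\mbf V_i$ for all $k$ and $i$, where every $\mbf V_i$ has the law of a random matrix $\mbf V$, then
\[
C\le\sup_{\mbf Q\in\mc Q_P}\E\log\det\big(\mbf I+\sigma^{-2}\mbf V^{1/2}\mbf Q\mbf V^{1/2}\big).
\]
\item If $\mbf G_{k,i}=\mbf F(\bs v_{k,i})$ with $\|\bs v_{k,i}\|^2\le S_i$ for all $k$ and $i$, where every $S_i$ has the law of an integrable variable $S$, then
\[
C\le\Psi(\E S)\qquad\text{and}\qquad C\le\Psi(s)+N_T\,\E\log^+(S/s)\quad\text{for all }s>0 .
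\]
\end{enumerate}
\end{lemma}
Both lemmas are proved in Section \ref{sec:aux}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
Asymptotic notation in this section refers to $\min\{L,m\}\to\infty$. The implied constants may depend on the fixed channel parameters and on the numbers $\eta$ and $\delta$ below. By Lemma \ref{lem:gamma} in the Appendix,
\begin{equation}\label{sstar}
s^\star\le\min\{m,\ln L\}\qquad\text{and}\qquad s^\star\to\infty .
\end{equation}
Put $J=N_T^2+1$. By Carath\'eodory's theorem, for each $s>0$ there are probability weights $\mu_1,\dots,\mu_J$, unit vectors $\bs u_j$ and vectors $\bs c_j$ such that
\begin{equation}\label{cara}
\Psi(s)=\log\det\Big(\mbf I+\rho\sum_{j=1}^J\mu_j\bs h_j\bs h_j^H\Big),\qquad\bs h_j=\mbf F(\bs c_j)^H\bs u_j,\qquad\|\bs c_j\|^2\le s .
\end{equation}

\subsection{Direct Proof}
We design a dirty-paper code for $J$ nominal receivers with gains $\mbf F(\bs c_j)$. We then show that a short list of phase vectors brings an actual user close to each nominal gain.

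\subsubsection{A packet scheme for the nominal gains}
\begin{lemma}\label{lem:dpc}
Let $s>0$, $0<\delta<\rho^{-1/2}$ and $\beta=\log\frac{1+\delta\sqrt\rho}{1-\delta\sqrt\rho}$, and let the $\bs c_j$ be as in \eqref{cara}. There is a packet scheme with one epoch and $\sum_jR_j\ge\Psi(s)-3J\beta$ for which every $\mbf g$ with $\|\mbf g-\mbf F(\bs c_j)\|\le\delta$ is good for stream $j$.
\end{lemma}
\begin{proof}
Let $P'<P$. Uplink-downlink duality \cite{vjg,vt} provides vectors $\bs f_j$ with $\sum_j\|\bs f_j\|^2\le P'$ such that the rates
\[
R_j^0=\log\Big(1+\frac{|\bs h_j^H\bs f_j|^2}{\sigma^2+\sum_{j'>j}|\bs h_j^H\bs f_{j'}|^2}\Big)
\quad\text{satisfy}\quad
\sum_jR_j^0=\log\det\Big(\mbf I+\frac{P'}{\sigma^2}\sum_j\mu_j\bs h_j\bs h_j^H\Big).
\]
Let $X_1,\dots,X_J$ be i.i.d. $\CN(0,1)$, let $\bs T=\sum_j\bs f_jX_j$, and let $Y_j=\bs h_j^H\bs T+\xi$ with an independent $\xi\sim\CN(0,\sigma^2)$. By Costa's computation \cite{costa}, there is a variable $U_j$, equal to $X_j$ plus a linear combination of $X_1,\dots,X_{j-1}$, with
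\[
I(U_j;Y_j)-\lambda_j=R_j^0,\qquad \lambda_j=I(U_j;U_1,\dots,U_{j-1}).
\]
Note that $\bs T$ is a linear function of $(U_1,\dots,U_J)$.

A receiver with a gain $\mbf g$ as in the statement applies $\bs u_j^H$ to its output and obtains $Y_j'=\bs u_j^H\mbf g\bs T+\xi$. In the mean-square norm $\|\cdot\|_2$, we have $\|Y_j'-Y_j\|_2\le\delta\sqrt P=\sigma\delta\sqrt\rho$. For jointly Gaussian scalars,
\[
I(U_j;Y)=2\log\frac{\|Y\|_2}{\min_{c\in\mbb C}\|Y-cU_j\|_2}.
\]
For $Y=Y_j$, the numerator and the denominator are at least $\sigma$. Each changes by at most $\sigma\delta\sqrt\rho$ when $Y_j$ is replaced by $Y_j'$. Hence
\begin{equation}\label{robust}
I(U_j;Y_j')\ge I(U_j;Y_j)-2\beta .
\end{equation}

It remains to check that Marton's binning \cite{marton} works with an encoder that does not depend on $\mbf g$. Let $\kappa>0$ and $R_j=(R_j^0-2\beta-4\kappa)^+$. For each value of $x_j$, draw a bin of $\lceil2^{\nu(\lambda_j+2\kappa)}\rceil$ words i.i.d. from the law of $U_j$. The encoder treats $j=1,\dots,J$ in turn. Let $\ell(u)$ be the likelihood ratio between the conditional law of $U_j^\nu$, given the words already selected, and its marginal law. The encoder scans bin $x_j$ and accepts a word $u$ with probability $\ell(u)2^{-\nu(\lambda_j+\kappa)}$ if this number is at most one, and with probability zero otherwise. It selects the first accepted word. The randomness of these trials is part of the random code.

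By the law of large numbers and induction on $j$, the selection succeeds with probability tending to one, and the selected words approach $\nu$ i.i.d. copies of $(U_1,\dots,U_J)$ in total variation. The encoder sends the corresponding $\bs T^\nu$. It sends zero instead if a selection fails or if the energy exceeds $\nu P$, which has vanishing probability.

The receiver looks for the unique bin containing a word whose information density with its observation exceeds $\nu(I(U_j;Y_j')-\kappa)$. The selected word passes with probability tending to one. Each word in another bin is independent of the observation and passes with probability at most $2^{-\nu(I(U_j;Y_j')-\kappa)}$. If $R_j>0$, then \eqref{robust} gives $R_j+\lambda_j+3\kappa<I(U_j;Y_j')$, so the error probability vanishes. If $R_j=0$, there is nothing to decode. Taking $\kappa$ small and $P'$ close to $P$ completes the proof.
\end{proof}

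\subsubsection{Reaching a nominal gain}
The rates are of order $\ln s^\star$. To obtain an additive error $o(1)$, the probability of missing a nominal gain must be $o(1/\ln s^\star)$.

\begin{lemma}\label{lem:hit}
Fix $0<\eta<1$ and $\delta>0$, and let $N=\lceil L^{1-\eta/4}\rceil$. Let $\bs a$ be standard, and let $\bs\Phi_0,\dots,\bs\Phi_{N-1}$ be uniform on $\mbb T^m$, all independent. Uniformly over $\|\bs c\|\le(1-\eta)^2\sqrt{s^\star}$,
\[
\mbb P\big[\|\mbf G(\bs a,\bs\Phi_q)-\mbf F(\bs c)\|>\delta\ \text{for all }q\big]=O\big((\ln s^\star)^{-4/3}\big).
\]
\end{lemma}
\begin{proof}
Let $m_2=\lfloor\eta m\rfloor$, $m_1=m-m_2$ and $\zeta=(\ln s^\star)^{1/3}$. For one phase vector $\bs\Phi$, write $\bs v(\bs a,\bs\Phi)=\bs v'+\bs v''$, where $\bs v'$ contains the first $m_1$ terms. We use $\bs v'$ to come within distance $\zeta$ of $\bs c$, and $\bs v''$ to correct the remaining error.

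\underline{Step 1: the first $m_1$ paths.} Write $\bs c=\|\bs c\|\bs w$ with $\|\bs w\|=1$. We use the function $D(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$ and Lemma \ref{lem:gamma}. Since $\sqrt m\|\bs c\|/m_1\le(1-\eta)\sqrt{\gamma(\tau)}$, there is a $\theta\ge0$ with
\[
\frac{\Lambda'(\theta)}2=\frac{\sqrt m\,\|\bs c\|}{m_1}\le\min\Big\{(1-\eta)\frac{\sqrt\pi}2,\ \sqrt{\gamma((1-\eta)\tau)}\Big\}.
\]
The first bound confines $\theta$ to a compact interval depending only on $\eta$, so $\theta^2=O(D(\theta))$. The second gives $D(\theta)\le(1-\eta)\tau$.

Define a law $\mbb Q$ of $(\bs a,\bs\Phi)$ by $d\mbb Q/d\mbb P=e^{Z}$, where
\[
Z=\sum_{l\le m_1}\Big(2\theta\,\mathrm{Re}\big(e^{\iota\Phi_l}\bs w^H\bs a_l\big)-\ln I_0\big(2\theta|\bs w^H\bs a_l|\big)\Big).
\]
The law of $\bs a$ is the same under $\mbb P$ and $\mbb Q$. Under $\mbb Q$, the vectors $e^{\iota\Phi_l}\bs a_l$, $l\le m_1$, are i.i.d. Their mean along $\bs w$ is $\Lambda'(\theta)/2$. Their mean orthogonal to $\bs w$ is zero, because that component of $\bs a_l$ is independent of $(\bs w^H\bs a_l,\Phi_l)$. Their norms are those of the $\bs a_l$. Therefore
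\[
\E_{\mbb Q}\,\bs v'=\bs c,\qquad\E_{\mbb Q}\|\bs v'-\bs c\|^4=O(1).
\]
Each summand of $Z$ has modulus at most $4\theta|\bs w^H\bs a_l|$. Hence
\[
\E_{\mbb Q}Z=m_1D(\theta)\le(1-\eta)\ln L,\qquad\mathrm{var}_{\mbb Q}(Z)\le16\theta^2m=O(\ln L).
\]
Let $\mc A=\{\|\bs v'-\bs c\|\le\zeta,\ Z\le(1-\eta/2)\ln L\}$. By these moment bounds and \eqref{sstar},
\[
\mbb Q[\mc A^c]=O(\zeta^{-4})+O(1/\ln L)=O(\zeta^{-4}).
\]
By Markov's inequality, $\mbb Q[\mc A\mid\bs a]\ge\frac12$ outside a set of $\bs a$ of probability $O(\zeta^{-4})$. For such $\bs a$,
\begin{equation}\label{coarse}
\mbb P\big[\|\bs v'-\bs c\|\le\zeta\mid\bs a\big]\ge\E_{\mbb Q}\big[e^{-Z}\mbf 1_{\mc A}\mid\bs a\big]\ge\tfrac12L^{-1+\eta/2}.
\end{equation}

\underline{Step 2: the last $m_2$ paths.} Choose $\delta'>0$ so that $\|\bs v\|\le\delta'$ implies $\|\mbf F(\bs v)\|\le\delta$. Cover the ball $\{\|\bs v\|\le\zeta\}$ by $O(\zeta^{2d})$ balls of diameter $\delta'$ with centers in it. Let $\mc B$ be one of them. Given the phases, $\bs v''\sim\CN(\bs0,\frac{m_2}m\mbf I)$. Thus
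\[
p:=\mbb P[\bs v''\in\mc B]\ge e^{-O(\zeta^2)}=(s^\star)^{-o(1)} .
\]
Form $\tilde{\bs v}''$ from the same $\bs a$ and an independent phase vector $\tilde{\bs\Phi}$. Given both phase vectors, $\bs v''$ and $\tilde{\bs v}''$ are jointly Gaussian with cross-covariance $\varrho\frac{m_2}m\mbf I$, where
\[
\varrho=\frac1{m_2}\sum_{l>m_1}e^{\iota(\Phi_l-\tilde\Phi_l)},\qquad\E|\varrho|^2=\frac1{m_2}.
\]
For such a pair, Gebelein's inequality \cite{janson} states that $\mathrm{cov}(f(\bs v''),f(\tilde{\bs v}''))\le|\varrho|\,\mathrm{var}f(\bs v'')$ for every real square-integrable $f$. Taking $f=\mbf 1_{\mc B}$ and averaging over the phases, we obtain
\[
\mathrm{var}\big(\mbb P[\bs v''\in\mc B\mid\bs a]\big)\le p/\sqrt{m_2}.
\]
So $\mbb P[\bs v''\in\mc B\mid\bs a]\ge p/2$, except with probability at most $4/(p\sqrt{m_2})$. Since $m\ge s^\star$, this holds for all the balls at once, except with probability at most $(s^\star)^{-1/2+o(1)}$.

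\underline{Step 3: combination.} Given $\bs a$, the vectors $\bs v'$ and $\bs v''$ are independent. If $\|\bs v'-\bs c\|\le\zeta$, then $\bs c-\bs v'$ lies in one of the balls. If $\bs v''$ lies in the same ball, then $\|\bs v'+\bs v''-\bs c\|\le\delta'$. By \eqref{coarse} and Step 2, outside a set of $\bs a$ of probability $O(\zeta^{-4})$,
\[
\mbb P\big[\|\mbf G(\bs a,\bs\Phi)-\mbf F(\bs c)\|\le\delta\mid\bs a\big]\ge L^{-1+\eta/2}(s^\star)^{-o(1)}\ge L^{-1+\eta/3}
\]
for large $L$ and $m$. For these $\bs a$, all $N$ independent trials fail with probability at most $\exp(-L^{\eta/12})$. This proves the lemma.
\end{proof}

\subsubsection{Proof of \eqref{direct}}
Apply Lemma \ref{lem:dpc} with $s=(1-\eta)^4s^\star$, and let $\mc G_j=\{\mbf g:\|\mbf g-\mbf F(\bs c_j)\|\le\delta\}$. Summing the bound of Lemma \ref{lem:hit} over $\bs c_1,\dots,\bs c_J$ shows that some deterministic list of $N$ phase vectors has $p_j\ge1-O((\ln s^\star)^{-4/3})$ for all $j$. Lemma \ref{lem:deliver} gives, for large $L$ and $m$,
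\begin{align*}
\Cl&\ge\big(1-O(L^{-\eta/4})\big)\big(1-O((\ln s^\star)^{-4/3})\big)\big(\Psi(s)-3J\beta\big)\\
&\overset{(a)}{=}\Psi(s)-3J\beta-o(1)\\
&\overset{(b)}{\ge}\Psi(s^\star)+4N_T\log(1-\eta)-3J\beta-o(1).
\end{align*}
Here $(a)$ uses $\Psi(s)=O(\ln s^\star)$ and \eqref{sstar}, and $(b)$ uses Lemma \ref{lem:psi} in the Appendix. No term depends on $\bs\omega$. Since $\eta$ and $\delta$ can be arbitrarily small, \eqref{direct} follows.

\subsection{Converse Proof}
We use the coupling of Lemma \ref{lem:gain}. By Lemma \ref{lem:sato}, it suffices to show that
\begin{equation}\label{goal}
\E\ln^+(S/s^\star)\to0,\qquad S=\max_{k\le L}\|\bs v_k\|^2,\quad\bs v_k=\bs v(\bs a,\bs\Phi_k).
\end{equation}
Let $\theta$ attain the infimum in \eqref{gamma}. Since $\tau/(2\theta)\le\sqrt{\gamma(\tau)}\le\sqrt\tau$, we have $2\theta\sqrt m\ge\sqrt{\ln L}\ge1$ for $L\ge3$. For a unit vector $\bs w$, define
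\[
X=\sum_{l=1}^m\ln I_0(2\theta|\bs w^H\bs a_l|),\qquad
Y=\frac{e^{-X}}L\sum_{k=1}^L\exp\big(2\theta\sqrt m\,\mathrm{Re}\,\bs w^H\bs v_k\big).
\]
Then $\E[Y\mid\bs a]=1$, so $\E\ln^+Y\le1$. Also $\E X=m\Lambda(\theta)$, and $\mathrm{var}(X)\le4\theta^2m$ because $0\le\ln I_0(x)\le x$. Bounding the largest term of the sum in $Y$ by the whole sum yields
\[
\max_k\mathrm{Re}\,\bs w^H\bs v_k\le\frac{\ln L+X+\ln Y}{2\theta\sqrt m}=\sqrt{s^\star}+\frac{X-\E X+\ln Y}{2\theta\sqrt m}.
\]
Hence $Z_{\bs w}=(\max_k\mathrm{Re}\,\bs w^H\bs v_k-\sqrt{s^\star})^+$ satisfies $\E Z_{\bs w}\le2$.

For $\eta>0$, take a finite set $\mc W$ of unit vectors with $\|\bs v\|\le(1+\eta)\max_{\bs w\in\mc W}\mathrm{Re}\,\bs w^H\bs v$ for all $\bs v\in\mbb C^d$. Then $\sqrt S\le(1+\eta)(\sqrt{s^\star}+\sum_{\bs w\in\mc W}Z_{\bs w})$, and so
\[
\E\ln^+(S/s^\star)\le2\eta+4|\mc W|/\sqrt{s^\star}.
\]
This proves \eqref{goal} and hence \eqref{converse}.

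\subsection{The Benchmark and the Proof of Corollary \ref{cor}}
Write $\mbf G_k=\mbf F(\bs b_k)$ with i.i.d. $\bs b_k\sim\CN(\bs0,\mbf I_d)$, and let $S'=\max_k\|\bs b_k\|^2$. For $\eta>0$, we have $\mbb P[\|\bs b_k\|^2>x]=O(e^{-x/(1+\eta)})$. The union bound gives $\E(S'-(1+\eta)\ln L)^+=O(1)$, and hence $\E\log^+(S'/\ln L)\to0$.

For an admissible choice in \eqref{cfull}, let $\Pi=\sum_k\tr\,\mbf Q_k$. Diagonalizing the $\mbf Q_k$ shows that $\sum_k\mbf G_k^H\mbf Q_k\mbf G_k\in\Pi S'\mc K$. By Lemma \ref{lem:psi} and Jensen's inequality, the expectation in \eqref{cfull} is at most
\[
\E\,\Psi(S'\Pi/P)\le\E\,\Psi\big((\Pi/P)\ln L\big)+N_T\E\log^+(S'/\ln L)\le\Psi(\ln L)+o(1).
\]

For the lower bound, use \eqref{cara} with $s=(1-\eta)\ln L$, and fix $\delta>0$ with $\kappa=\delta\sqrt\rho<1$. Each user satisfies $\|\mbf G_k-\mbf F(\bs c_j)\|\le\delta$ with probability at least $L^{-1+\eta-o(1)}$. So, except with probability $J\exp(-L^{\eta/2})$ for large $L$, there is such a user $k(j)$ for every $j$. In that case, set $\mbf Q_k=\sum_{j:k(j)=k}P\mu_j\bs u_j\bs u_j^H$. We have $\mbf G_{k(j)}^H\bs u_j=\bs h_j+\bs e_j$ with $\|\bs e_j\|\le\delta$. From $(\bs h+\bs e)(\bs h+\bs e)^H\succeq(1-\kappa)\bs h\bs h^H-\kappa^{-1}\bs e\bs e^H$, it follows that
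\[
\mbf I+\sigma^{-2}\sum_k\mbf G_k^H\mbf Q_k\mbf G_k\succeq(1-\kappa)\Big(\mbf I+\rho\sum_j\mu_j\bs h_j\bs h_j^H\Big).
\]
Thus $C_{\rm full}(L)\ge\Psi(\ln L)+N_T\log((1-\kappa)(1-\eta))-o(1)$. This proves \eqref{bench} and completes the proof of Theorem \ref{thm:main}.

The formula in Corollary \ref{cor} follows from Theorem \ref{thm:main}, because $\Psi(s)-r\log s$ has a finite limit by Lemma \ref{lem:psi}. By Lemma \ref{lem:gamma}, $\tau/\gamma(\tau)\to1$ if and only if $\tau\to0$. Along a subsequence on which $m$ is bounded, the gap tends to infinity by \eqref{bench} and the second part of Theorem \ref{thm:fixed}. This proves the corollary.

\section{Proofs of Theorems \ref{thm:simo} and \ref{thm:fixed}}\label{sec:other}
\subsection{Proof of Theorem \ref{thm:simo}}
\subsubsection{Direct proof}
Let $0<R<C_m^\star$. By monotone convergence, there are $P'<P$ and a finite set $\mc F\subset\mbb T^m$ with at least two elements such that
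\[
\E\log\Big(1+\frac{P'}{\sigma^2}\max_{\bs\phi\in\mc F}\|\mbf G(\bs a,\bs\phi)\|^2\Big)>R .
\]
Use one stream of rate $R$, $B$ epochs and an i.i.d. $\CN(0,P')$ codebook, in which words of excessive energy are replaced by zero. By the random coding theorem for parallel Gaussian channels, every tuple with $\frac1B\sum_b\log(1+P'\|\mbf g_b\|^2/\sigma^2)>R$ is good.

Let $(\bs\phi_q^1,\dots,\bs\phi_q^B)$ run through all $N=|\mc F|^B$ elements of $\mc F^B$. For any $\bs a^1,\dots,\bs a^B$, some $q$ selects the best element of $\mc F$ in every epoch. The law of large numbers therefore gives $p_1\to1$ as $B\to\infty$. By Lemma \ref{lem:deliver}, $\Cl\ge\frac L{L+N-1}p_1R$ for every generic $\bs\omega$. Now let $L\to\infty$, then $B\to\infty$, and then $R\to C_m^\star$.

\subsubsection{Converse proof}
Apply the first part of Lemma \ref{lem:sato} to the coupling of Lemma \ref{lem:gain}, with the scalar $\mbf V=\max_{\bs\phi}\|\mbf G(\bs a,\bs\phi)\|^2$. This gives $C\le C_m^\star$.

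\subsection{Proof of Theorem \ref{thm:fixed}}
\subsubsection{The cases without a gain}
Serving one user gives $C\ge C_0$, by Lemma \ref{lem:coding} in the Appendix. If $\alpha=0$, all gain sequences have the same law and can be coupled to be equal. If $m=1$, the coupling of Lemma \ref{lem:gain} makes them equal up to phase factors. In both cases, Lemma \ref{lem:sato} with $\mbf V=\mbf G^H\mbf G$ gives $C\le C_0$.

\subsubsection{The strict gain}
Let $m\ge2$ and $\alpha>0$, let $\bs\omega$ be generic, and serve users 1 and 2 only. The positive multiples of $\bs\omega$ are dense in $\mbb T^{L\times m}$. So there is a lag at which the phases of user 2 are all close to zero, while those of user 1 are close to $2\pi l/m$. The same holds with the users exchanged. By \eqref{corr}, we obtain lags $\Delta_1$ and $\Delta_2$ with
\begin{equation}\label{lags}
|r_1(\Delta_1)|<|r_2(\Delta_1)|,\qquad|r_2(\Delta_2)|<|r_1(\Delta_2)| .
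\end{equation}
We use the two lags in the way that two reversely ordered components are used in \cite{elgamal}. Let $\mbf Q$ attain \eqref{c0}, and for $|x|\le1$ put
\[
f(x)=\E\log\det\Big(\mbf I+\frac1{2\sigma^2}\mbf Q^{1/2}\big[(1+x)\mbf G_1^H\mbf G_1+(1-x)\mbf G_2^H\mbf G_2\big]\mbf Q^{1/2}\Big).
\]
Since $C_0>0$, the matrix $\mbf Q^{1/2}(\mbf G_1^H\mbf G_1-\mbf G_2^H\mbf G_2)\mbf Q^{1/2}$ is nonzero with positive probability. Hence $f$ is strictly concave. It is also even, so it is strictly decreasing on $[0,1]$.

Take a block of $T=4\Delta_1\Delta_2$ instants. Split its first half into pairs at lag $\Delta_1$ and its second half into pairs at lag $\Delta_2$. On each pair, send $(\bs X+\bs X')/\sqrt2$ and $(\bs X-\bs X')/\sqrt2$, with fresh independent $\bs X,\bs X'\sim\CN(\bs0,\mbf Q)$. Let $U_0$ collect all the $\bs X'$. For $j=1,2$, let $U_j$ collect the $\bs X$ of the pairs at lag $\Delta_j$.

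Let $\mbf H$ and $\mbf H'$ be the two gains of user $k$ on a pair at lag $\Delta_j$. After a phase rotation of $\mbf H'$, their correlation is $x=|r_k(\Delta_j)|$. Then $(\mbf H\pm\mbf H')/\sqrt2$ are independent with covariances $(1\pm x)\mbf K$. So, given $\bs X'$ and the gains, this pair carries $f_{kj}=f(|r_k(\Delta_j)|)$ bits about $\bs X$ to user $k$. The inputs are i.i.d. $\CN(\bs0,\mbf Q)$, so the block carries $TC_0$ bits about $(U_0,U_1,U_2)$ to each user. By the chain rule,
\[
I(U_0;\bs Z_k^T\mid\mbf G_k^T)=TC_0-\tfrac T4(f_{k1}+f_{k2}),\qquad I(U_k;\bs Z_k^T\mid U_0,\mbf G_k^T)=\tfrac T4f_{kk},
\]
where $\bs Z_k^T$ and $\mbf G_k^T$ are the outputs and gains of user $k$ in the block. Lemma \ref{lem:coding} and \eqref{lags} yield
\[
C\ge C_0+\tfrac14\min\{f_{22}-f_{12},\ f_{11}-f_{21}\}>C_0 .
\]

\subsubsection{The upper bounds}
In the coupling of Lemma \ref{lem:gain}, $\|\bs v(\bs a,\bs\Phi_k)\|^2\le\sum_l\|\bs a_l\|^2$ for all $k$. Lemma \ref{lem:sato} gives $C\le\Psi(md)$.

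For the other bound, we drive all users by the same white noise. The correlation \eqref{corr} has the spectral density
\[
\varphi_k(x)=\frac1m\sum_{l=1}^m\frac{1-\alpha}{1+\alpha-2\sqrt\alpha\cos(x-\omega_{k,l})}.
\]
The logarithmic derivative of each summand has modulus at most $2\sqrt\alpha/(1-\alpha)$. Hence $|(\sqrt{\varphi_k})'|\le\sqrt{\varphi_k}/(1-\alpha)$. Write $\sqrt{\varphi_k(x)}=\sum_{t\in\mbb Z}b_{k,t}e^{-\iota tx}$. Parseval's identity gives
\[
\sum_t|b_{k,t}|^2\big(1+(1-\alpha)^2t^2\big)\le2 .
\]
Let $\bs w_t$, $t\in\mbb Z$, be i.i.d. $\CN(\bs0,\mbf I_d)$, and let $\bs v_{k,i}=\sum_tb_{k,t}\bs w_{i-t}$. Then $(\mbf F(\bs v_{k,i}))_i$ has the law of the gain sequence of user $k$. By the Cauchy-Schwarz inequality, for all $k$,
\[
\|\bs v_{k,i}\|^2\le S_i:=2\sum_t\frac{\|\bs w_{i-t}\|^2}{1+(1-\alpha)^2t^2},\qquad\E S_i\le2d\Big(1+\frac\pi{1-\alpha}\Big)\le\frac{9d}{1-\alpha}.
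\]
Lemma \ref{lem:sato} completes the proof.

\section{Proofs of Lemmas \ref{lem:deliver} and \ref{lem:sato}}\label{sec:aux}
\subsection{Realizing a Prescribed Phase Pattern}
Fix the encoder of a code $\Gamma$ of length $n$. Suppose that the $n$ gains of user $k$ are jointly Gaussian with covariance $\bs\Sigma_k\otimes\mbf K$, where $\bs\Sigma_k$ is an $n\times n$ correlation matrix. With $\bs\Sigma=(\bs\Sigma_1,\dots,\bs\Sigma_L)$, define
\[
\mc I_\Gamma(\bs\Sigma)=\frac1n\sum_{k=1}^LI(M_k;\bs Z_k^n\mid\mbf G_k^n).
\]
For given gains, the output laws are finite Gaussian mixtures which depend continuously on the gains in total variation. So $I(M_k;\bs Z_k^n\mid\mbf G_k^n=\mbf g^n)$ is a bounded continuous function of $\mbf g^n$, and $\mc I_\Gamma$ is continuous in $\bs\Sigma$.

A \emph{program} assigns to every symbol $i\le n$ a phase array $\bs\psi_i\in\mbb T^{L\times m}$ and an epoch $b(i)\in\{1,\dots,B\}$, with $n/B$ symbols in each epoch. In the \emph{programmed channel}, the $i$th gain of user $k$ is $\mbf G(\bs a_k^{b(i)},\bs\psi_{i,k})$, where the $\bs a_k^b$ are independent and standard. Its correlation matrices are
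\begin{equation}\label{prog}
\bs\Sigma_k^{\rm pr}(i,i')=\mbf 1\{b(i)=b(i')\}\,\frac1m\sum_{l=1}^me^{\iota(\psi_{i,k,l}-\psi_{i',k,l})}.
\end{equation}
These depend only on phase differences. All translates of a program are therefore equivalent, and together they use all phase arrays equally often. This allows any program to be run on the actual channel while leaving almost no time unused.

\begin{lemma}\label{lem:program}
For every code $\Gamma$, every program and every generic $\bs\omega$, we have $\Cl\ge\mc I_\Gamma(\bs\Sigma^{\rm pr})$.
\end{lemma}
\begin{proof}
Fix $\eta>0$ and a positive integer $V$. Let $\mc Z$ be the finite subgroup of $\mbb T^{L\times m}$ whose coordinates are multiples of $2\pi/V$, and let $[\cdot]$ denote coordinatewise rounding down to $\mc Z$. By Weyl's theorem \cite{kuipers}, the sequence $(t\bs\omega)_{t\ge1}$ is equidistributed in $\mbb T^{L\times m}$. So there are positive integers $h$ and $T\le(1+\eta)h|\mc Z|n/B$ such that $[t\bs\omega]$, $t=1,\dots,T$, takes every value of $\mc Z$ at least $hn/B$ times. These integers do not depend on $\alpha$.

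Take $B$ frames of $T$ consecutive instants each, and number the positions in each frame by $t=1,\dots,T$. For each $\bs\chi\in\mc Z$, take $h$ copies of $\Gamma$, all with independent messages. Place symbol $i$ of such a copy in frame $b(i)$, at a position $t$ with
\[
[t\bs\omega]=[\bs\psi_i]+\bs\chi .
\]
For fixed $i$, the right-hand side runs once through $\mc Z$ as $\bs\chi$ does. Every value is thus requested exactly $hn/B$ times per frame, and all symbols can be given distinct positions. They fill at least a fraction $1/(1+\eta)$ of the frames. The sender is silent at the other positions.

To separate the epochs, divide $B\Delta T$ consecutive instants into $B\Delta$ frames. Apply the construction to each of the $\Delta$ groups of frames whose indices agree modulo $\Delta$.

Now consider two symbols $i,i'$ of one copy. If they belong to the same epoch and have positions $t,t'$, then every coordinate of $(t-t')\bs\omega$ is within $4\pi/V$ of that of $\bs\psi_i-\bs\psi_{i'}$ in $\mbb T$. By \eqref{corr}, their correlation differs from \eqref{prog} by at most $4\pi/V+1-\alpha^{T/2}$. If they belong to different epochs, their correlation has modulus at most $\alpha^{(\Delta-1)T/2}$.

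Choose $V$ large. For every $\alpha$ close enough to one, we can then choose $\Delta$ so large that, by continuity, every copy has $\mc I_\Gamma\ge\mc I_\Gamma(\bs\Sigma^{\rm pr})-\eta$. Given the gains, the copies are independent, so their mutual informations add. Apply Lemma \ref{lem:coding} with a constant $U_0$ and with $U_k$ equal to all messages of user $k$. It gives $C\ge(\mc I_\Gamma(\bs\Sigma^{\rm pr})-\eta)/(1+\eta)$ for all these $\alpha$. Letting $\eta\to0$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:deliver}}
We construct a code and a program. Following \cite{wgj}, we index the slots by
\[
\mc S=\big\{\bs q\in\{0,\dots,N-1\}^L:\ \bs q\text{ has at most one zero coordinate}\big\},\qquad|\mc S|=(N-1)^{L-1}(L+N-1).
\]
Let $\bs q_{-k}$ be $\bs q$ with coordinate $k$ deleted, and let $\bs q^{(k)}$ be $\bs q$ with coordinate $k$ set to zero.

\subsubsection{Encoding}
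The message of user $k$ is $M_k=(M_{k,1},\dots,M_{k,J})$. The part $M_{k,j}$ consists of $(N-1)^{L-1}$ independent uniform packets of stream $j$. We denote them by $M_{k,j}(\bs q_{-k})$, where $\bs q_{-k}$ has no zero coordinate. We put $M_{k,j}(\bs q_{-k})=0$ if it has one. In slot $\bs q$, the sender uses the packet scheme to send
\begin{equation}\label{slot}
x_j(\bs q)=\sum_{k=1}^LM_{k,j}(\bs q_{-k}),\qquad j=1,\dots,J,
\end{equation}
with addition in the packet group. If $q_k=0$, only the $k$th term remains. The code has length $n=|\mc S|B\nu$ and satisfies the power constraint.

The program assigns segment $b$ of slot $\bs q$ to epoch $b$, and gives user $k$ the phases $\bs\phi_{q_k}^b$ throughout this segment. The gains of user $k$ in slot $\bs q$ therefore depend on $\bs q$ only through $q_k$.

\subsubsection{Decoding}
Fix $k$ and $j$. With probability $p_j$, there is a $q^\star$ such that the gains of user $k$ in the slots with $q_k=q^\star$ form a tuple in $\mc G_j$. The user can identify $q^\star$ from its gains. Fix such gains. The number of slots does not depend on $\nu$. So, with probability tending to one as $\nu\to\infty$, the user decodes $x_j(\bs q)$ for all $\bs q\in\mc S$ with $q_k=q^\star$.

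If $q^\star=0$, these packets are exactly those of $M_{k,j}$. If $q^\star\ne0$, take any $\bs q$ without zero coordinates and with $q_k=q^\star$. For $k'\ne k$, the slot $\bs q^{(k')}$ also has $k$th coordinate $q^\star$, and it carries $M_{k',j}(\bs q_{-k'})$. By \eqref{slot}, the user can compute
\[
M_{k,j}(\bs q_{-k})=x_j(\bs q)-\sum_{k'\ne k}x_j\big(\bs q^{(k')}\big).
\]
In both cases, it recovers all of $M_{k,j}$.

\subsubsection{The rate}
The parts $M_{k,j}$ are independent, so $I(M_k;\bs Z_k^n\mid\mbf G_k^n)\ge\sum_jI(M_{k,j};\bs Z_k^n\mid\mbf G_k^n)$. The entropy of $M_{k,j}$ is at least
\[
(N-1)^{L-1}B\nu R_j=\frac{nR_j}{L+N-1}.
\]
Apply Fano's inequality for fixed gains and a fixed code, average over the code, and use Fatou's lemma for the average over the gains. This yields
\[
\liminf_{\nu\to\infty}\E_\Gamma\,\mc I_\Gamma(\bs\Sigma^{\rm pr})\ge\frac L{L+N-1}\sum_{j=1}^Jp_jR_j .
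\]
Lemma \ref{lem:program} applies to every realization of $\Gamma$. This completes the proof of Lemma \ref{lem:deliver}.

\subsection{Proof of Lemma \ref{lem:sato}}
\subsubsection{First part}
The error probability of a user depends only on the law of its own gains and noise. It is therefore unchanged by the coupling. The assumption allows us to write $\mbf G_{k,i}=\mbf E_{k,i}\mbf V_i^{1/2}$ with $\|\mbf E_{k,i}\|\le1$. Consider a virtual receiver that knows all gains and all $\mbf V_i$, and observes
\[
\tilde{\bs z}_i=\mbf V_i^{1/2}\bs t_i+\tilde{\bs\xi}_i,\qquad\tilde{\bs\xi}_i\sim\CN(\bs0,\sigma^2\mbf I)\ \text{i.i.d.}
\]
It can simulate user $k$ by adding independent Gaussian noise of covariance $\sigma^2(\mbf I-\mbf E_{k,i}\mbf E_{k,i}^H)$ to $\mbf E_{k,i}\tilde{\bs z}_i$. So it decodes all messages with an error probability at most the sum of those of the users.

Let $\mbf Q_i=\E[\bs t_i\bs t_i^H]$. The input is independent of the side information. Given that information, the mutual information between the messages and $\tilde{\bs z}^n$ is thus at most
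\[
\sum_{i=1}^n\E\log\det\big(\mbf I+\sigma^{-2}\mbf V^{1/2}\mbf Q_i\mbf V^{1/2}\big).
\]
Since $\frac1n\sum_i\mbf Q_i\in\mc Q_P$, the claim follows from the concavity of $\log\det$ and Fano's inequality, as in the converse of \cite{source}.

\subsubsection{Second part}
Fix $s>0$, let $\mbf M$ attain $\Psi(s)$, and put
\[
\mbf D=\mbf I+\rho s\mbf M,\qquad\lambda=\tr(\mbf D^{-1}\mbf M).
\]
The first-order optimality condition is $\tr(\mbf D^{-1}\mbf M')\le\lambda$ for all $\mbf M'\in\mc K$. By \eqref{psi}, this means that $\|\mbf F(\bs c)\mbf D^{-1/2}\|^2\le\lambda$ whenever $\|\bs c\|\le1$. Hence $\mbf G_{k,i}^H\mbf G_{k,i}\preceq S_i\lambda\mbf D$. The first part gives $C\le\sup_{\mbf Q\in\mc Q_P}\E g_{\mbf Q}(S)$, where
\[
g_{\mbf Q}(x)=\log\det\big(\mbf I+\sigma^{-2}x\lambda\,\mbf D^{1/2}\mbf Q\mbf D^{1/2}\big)=\Psi(s)+\log\det\big(\mbf D^{-1}+\sigma^{-2}x\lambda\mbf Q\big).
\]
At $x=s$, the last matrix has trace at most $\tr\,\mbf D^{-1}+\rho s\lambda=N_T$, so its determinant is at most one. Thus $g_{\mbf Q}(s)\le\Psi(s)$. The function $g_{\mbf Q}$ is concave, and the choice $s=\E S$ gives the first bound. The second follows from $g_{\mbf Q}(x)\le g_{\mbf Q}(s)+N_T\log^+(x/s)$. This completes the proof of Lemma \ref{lem:sato}.

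\section{Conclusion}\label{sec:concl}
We studied the MIMO broadcast channel with Gauss-Markov Rayleigh fading of order $m$, with CSIR and without feedback. For the first-order model with a common memory factor, the sum capacity equals the single-user capacity. For every higher order, positive memory and generic Doppler shifts, it is strictly larger as soon as there are two users. For generic Doppler shifts and long memory, we determined it up to a vanishing additive error as $L$ and $m$ grow. It then attains the sum capacity with perfect channel knowledge exactly when $m$ grows faster than $\ln L$.

Two questions remain open. One is the many-user limit for fixed $m\ge2$ and several transmit antennas. The other is the largest sum capacity for a given memory factor, for which Theorem \ref{thm:fixed} provides an upper bound.

\appendix
\subsection{Auxiliary Lemmas}
\begin{lemma}\label{lem:psi}
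The function $\Psi$ is nondecreasing and concave, and $\Psi(xs)\le\Psi(s)+N_T\log^+x$ for $x>0$. With $r=\mathrm{rank}\,\E[\mbf G^H\mbf G]\geq1$, the difference $\Psi(s)-r\log s$ has a finite limit as $s\to\infty$.
\end{lemma}
\begin{proof}
Monotonicity and the inequality hold for each $\mbf M$ in \eqref{psi}. Concavity follows from that of $\log\det$, because the set $\{(s,s\mbf M):s\ge0,\ \mbf M\in\mc K\}$ is convex. The vectors $\mbf F(\bs c)^H\bs u$ span the range of $\E[\mbf G^H\mbf G]$. Restricted to this $r$-dimensional space, the compact set $\mc K$ contains a positive definite matrix. On this space,
\[
\Psi(s)-r\log(\rho s)=\max_{\mbf M\in\mc K}\log\det\big(\mbf M+(\rho s)^{-1}\mbf I\big),
\]
which decreases in $s$ and is bounded below.
\end{proof}

\begin{lemma}\label{lem:gamma}
The derivative $\Lambda'$ increases continuously and strictly from $0$ to $\sqrt\pi$ on $[0,\infty)$. The function $D(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$ increases continuously and strictly from $0$ to $\infty$, and $\theta^2/D(\theta)$ is bounded on bounded subsets of $(0,\infty)$. For $\tau>0$, the infimum in \eqref{gamma} is attained where $D(\theta)=\tau$, and
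\begin{equation}\label{param}
\sqrt{\gamma(D(\theta))}=\Lambda'(\theta)/2 .
\end{equation}
Consequently, $\gamma$ is continuous and strictly increasing, $\gamma(\tau)/\tau\to1$ as $\tau\to0$, and $\gamma(\tau)\to\pi/4$ as $\tau\to\infty$. Moreover, $\gamma(\tau)<\tau$ for $\tau>0$, and $\sqrt{\gamma(x\tau)}\ge x\sqrt{\gamma(\tau)}$ for $0<x\le1$.
\end{lemma}
\begin{proof}
The first two derivatives of $\ln I_0$ at $x$ are the mean and the variance of $\cos\phi$ under the density proportional to $e^{x\cos\phi}$. The mean increases from $0$ to $1$. The variance lies in $(0,1]$ and equals $1/2$ at $x=0$. By dominated convergence, $\Lambda''$ is continuous and positive, $\Lambda'(0)=0$, $\Lambda''(0)=2$ and $\Lambda'(\infty)=2\E|a|=\sqrt\pi$.

We have $D(\theta)=\int_0^\theta t\Lambda''(t)dt$, so $D(\theta)\sim\theta^2$ as $\theta\to0$. Also, $D(\theta)$ is the expected relative entropy, in nats, between the above density with $x=2\theta|a|$ and the uniform density. This relative entropy diverges as the density concentrates at a point, so $D(\infty)=\infty$ by Fatou's lemma.

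The derivative of $(\tau+\Lambda(\theta))/(2\theta)$ is $(D(\theta)-\tau)/(2\theta^2)$. This gives \eqref{param} and the stated limits. Comparing power series shows that $I_0(2x)<e^{x^2}$ for $x>0$. Hence $\Lambda(\theta)<\theta^2$, and the choice $\theta=\sqrt\tau$ gives $\gamma(\tau)<\tau$. The last inequality follows from \eqref{gamma} and $\Lambda\ge0$.
\end{proof}

\begin{lemma}\label{lem:coding}
Let $U_0,U_1,\dots,U_L$ be independent, and let an input block of length $T$ be a function of them with expected energy at most $TP$. Let $\bs Z_k^T$ and $\mbf G_k^T$ be the outputs and gains of user $k$ at $T$ consecutive instants. Then, for every $0\le\alpha<1$,
\[
TC\ge\min_kI(U_0;\bs Z_k^T\mid\mbf G_k^T)+\sum_kI(U_k;\bs Z_k^T\mid U_0,\mbf G_k^T).
\]
The same holds when only a subset of the users is served.
\end{lemma}
\begin{proof}
Code over $\nu$ consecutive blocks, with independent i.i.d. codebooks for $U_0,\dots,U_L$. The message carried by $U_0$ is assigned to one of the served users. Receiver $k$ first decodes the codeword of $U_0$ and then that of $U_k$, each time by a threshold test on the information density given its gains.

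Averaged over the codebooks, the transmitted blocks are i.i.d., and the channel is memoryless given the gains. Each information density is therefore a sum of $\nu$ terms, one per block. By Lemma \ref{lem:gain}, these terms form a stationary ergodic sequence. Their mean is the corresponding mutual information $I$, which is finite. By the ergodic theorem, the correct word exceeds the threshold $\nu(I-\kappa)$ with probability tending to one, for any $\kappa>0$. A wrong word does so with probability at most $2^{-\nu(I-\kappa)}$. All rates below the stated mutual informations are thus decoded reliably.

Finally, append $\lceil\kappa\nu T\rceil$ silent instants and replace every input word that violates the power constraint by zero. By the law of large numbers, a replacement has vanishing probability. Selecting a good realization of the codebooks and letting $\kappa\to0$ proves the lemma.
\end{proof}

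\end{document}
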